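\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bp}{\mathbf{p}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\numberwithin{equation}{section}

\begin{document}

\title[Exactly $d+1$ curved neurons]{Exactly $d+1$ Curved Neurons Are Necessary and Sufficient for Fixed-Size Approximation of Continuous Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maiti, Michelle and Yang approximated every function in $C([0,1]^d)$ to arbitrary accuracy by repeatedly evaluating networks with $10889d+10887$ nonzero parameters in total, and suggested that linear growth in $d$ is optimal. Their activation function is a triangle wave on one half-line and a softsign function on the other. We show that $31$ nonzero parameters suffice in their model, in every dimension. What must grow is the number of neuron evaluations that use the curved softsign half, and we determine its minimum: it is $d+1$. With only $d$ curved neurons, even the polynomial $(x_1^2+\dots+x_d^2)^2$ cannot be approximated to arbitrary accuracy. This holds for any fixed number of additional triangle-wave and ReLU neurons, with no restriction on weights, depth or skip connections. The minimum is also $d+1$ if softsign is replaced by the exponential, sigmoid, tanh, GELU or sine function. It drops to exactly $d$ if the curved neurons may compute arbitrary continuous functions.
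\end{abstract}

\maketitle

\section{Introduction}

Most approximation theorems for neural networks obtain accuracy by increasing the size of the network. Maiorov and Pinkus \cite{MP99} found that, for a suitable activation function, a single architecture is already dense in $C([0,1]^d)$. As in \cite{MMY24}, we call this the super approximation property. Elementary activation functions with this property were given by Yarotsky \cite{Y21} and by Shen, Yang and Zhang \cite{SYZ22}. The elementary universal activation function (EUAF) of \cite{SYZ22} is a triangle wave on $[0,\infty)$ and a softsign function on $(-\infty,0)$. A variant with an exponential in place of softsign is studied in \cite{LSYZ26}.

The two halves of the EUAF have different roles. The triangle wave supplies unlimited oscillation, which the usual activation functions lack \cite[Theorem 5]{Y21}. It is piecewise linear, so all curvature comes from the other half. We call a neuron \emph{curved} if it uses that half for some input. The constructions in \cite{SYZ22,MMY24} evaluate on the order of $d^2$ curved neurons. If the discontinuous floor function is available, one smooth nonlinear neuron suffices in every dimension \cite{Y21,CWW26}.

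Less is known about lower bounds. Cheng, Wang and Wang \cite{CWW26} proved that a universal feedforward architecture in dimension $d\ge2$ has at least $d+1$ hidden neurons in total, and attained this with a discontinuous activation function. Their bound says nothing about curved neurons when other neurons are free. Closer to our question is a theorem of Yarotsky \cite{Y23}: for analytic nonpolynomial $\rho$, the two-neuron functions $c\sin(\omega\rho(bx)+h)$ approximate arbitrary finite data but are not dense in $C([0,1])$.

Our starting point is the paper of Maiti, Michelle and Yang \cite{MMY24}. They evaluate a few EUAF networks repeatedly, count the parameters of each network once, and obtain the super approximation property with $10889d+10887$ nonzero parameters. They also show that a standard network needs width at least $d$, and take this as evidence that their count has optimal order. However, their construction is not a standard network. We ask what is really forced to grow with $d$ when repeated evaluation is allowed.

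We give matching upper and lower bounds. Theorem~\ref{thm:upper} attains the super approximation property with $31$ nonzero parameters and $d+1$ evaluations of curved neurons. Unlike in the repeated ReLU compositions of \cite{ZLZ23}, the number of evaluations does not depend on the accuracy. Our main result, Theorem~\ref{thm:main}, is that $d$ curved neurons cannot approximate $\|\bx\|^4$ to arbitrary accuracy, whatever fixed number of triangle-wave and ReLU neurons is added. This polynomial is computed by $d+1$ squarings, so by our measure it is as hard as any continuous function. The threshold $d+1$ is the same for a wide class of curved activation functions.

A topological argument and a parity argument rule out $d-1$ curved neurons (Theorem~\ref{thm:square}). They apply to arbitrary continuous activation functions, and in that generality $d$ neurons do suffice (Remark~\ref{rem:wild}). The main work is therefore to gain the last neuron. A curved neuron can store arbitrary data when its input is confined to a discrete set. We show that, with only $d$ curved neurons, continuity forces one input through a set of positive density. On that set there is too little room for all the finite differences that the network must tell apart. This argument does not give an explicit bound on the error.

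Section~\ref{sec:prelim} fixes the model and proves three lemmas. Section~\ref{sec:main} contains the construction, followed by the lower bounds and examples.

\section{Preliminaries}\label{sec:prelim}

Let $d\ge1$ and $Q:=[0,1]^d$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the uniform norm on $Q$, and $|A|$ for the Lebesgue measure of $A\subseteq\R$. The triangle wave and the EUAF are
\[
\tau(t):=\dist(t,2\Z),\qquad
\sigma(t):=\begin{cases}\tau(t),&t\ge0,\\ t/(1-t),&t<0.\end{cases}
\]

A \emph{network} is a finite sequence of neurons $y_i=\rho_i(z_i)$. Here $\rho_i\in C(\R)$, and the preactivation $z_i$ is an affine function of the input and of $y_1,\dots,y_{i-1}$. The outputs are affine functions of the input and all the $y_i$. A neuron is \emph{triangular} if $\rho_i=\tau$, and \emph{curved} otherwise. A \emph{triangular network} has only triangular neurons.

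An EUAF neuron whose preactivation is nonnegative on $Q$ is regarded as triangular. Since $|t|=R\tau(t/R)$ for $|t|\le R$, a ReLU neuron can be replaced on $Q$ by one triangular neuron. A composition with repeated evaluations becomes a network when all evaluations are written out. Thus parameters are counted once, as in \cite{MMY24}, and neurons are counted once per evaluation.

We call $\rho\in C(\R)$ \emph{regular} if $\R$ is a union of finitely many closed intervals with the following two properties. On each interval, $\rho$ either equals $\tau$ or extends analytically to a neighborhood. On each unbounded analytic piece, either $\rho$ is a polynomial, or there is $\kappa\in\R$ such that for every $j\ge2$
\begin{equation}\label{tail}
|\rho^{(j+1)}(t)|\asymp|t|^{\kappa}\,|\rho^{(j)}(t)|\ne0
\quad\text{for all sufficiently large }|t|.
\end{equation}
The constants and the threshold may depend on $j$. The EUAF is regular with $\kappa=-1$, since $\sigma^{(j)}(t)=j!(1-t)^{-j-1}$ for $t<0$ and $j\ge1$. The exponential, sigmoid, tanh and softplus functions and the activation function of \cite{LSYZ26} are regular with $\kappa=0$. GELU is regular with $\kappa=1$.

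We use the following classical facts. A \emph{continuum} is a nonempty compact connected set.
\begin{itemize}
\item (Kronecker) If $s_1,\dots,s_D$ are linearly independent over $\mathbb Q$, then the points $(ws_1,\dots,ws_D)$, $w\in\R$, are dense modulo $2\Z^D$.
\item (van der Waerden; see \cite{TV06}) For all $r,T\in\N$ there is $V$ such that every coloring of $\{0,\dots,V\}$ with $T$ colors has a monochromatic arithmetic progression with $r+1$ terms.
\item (Lebesgue; see \cite{HW41}) If finitely many relatively open sets cover $Q$ with multiplicity at most $d$, then one of them meets two opposite faces. Also, $\R^{d-1}$ has open covers of arbitrarily small mesh and multiplicity at most $d$.
\item (See \cite{N92}) The nonempty compact subsets of $Q$ form a compact space in the Hausdorff metric, and limits of continua are continua. If a continuum $Z$ contains the center of a closed ball $B$ and $Z\not\subseteq B$, then the component of the center in $Z\cap B$ meets $\partial B$.
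\end{itemize}

A triangular network of fixed size can have arbitrarily many linear pieces. Our first lemma says that it nevertheless respects linear relations within boundedly many classes of inputs. Part (a) adapts the parity argument in the midpoint lemma of Lubin, Vielma and Zadik \cite{LVZ22}. Part (b) uses the standard device of restricting to a short arc to obtain a Freiman homomorphism \cite{TV06}.

\begin{lemma}\label{lem:linear}
Let $\Phi$ be a triangular network with preactivations $z_1,\dots,z_N$. For $q\in\N$, put
\[
\chi_q(\bx):=\big(\lfloor z_i(\bx)\rfloor\bmod 2q\big)_{i=1}^N,\qquad
\omega_q(\bx):=\big(\lfloor qz_i(\bx)\rfloor\bmod 2q\big)_{i=1}^N .
\]
Each of these maps takes at most $(2q)^N$ values.
\begin{enumerate}
\item[(a)] Let $\bx_1,\dots,\bx_q$, not necessarily distinct, have the same value of $\chi_q$, and let $\bar\bx$ be their mean. Then $\Phi(\bar\bx)$ is the mean of the $\Phi(\bx_l)$, and $\lfloor z_i(\bar\bx)\rfloor$ is the mean of the $\lfloor z_i(\bx_l)\rfloor$.
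\item[(b)] Let the points $\bx_l$ have the same value of $\omega_q$. If integers $a_l$ satisfy $\sum a_l=0$, $\sum|a_l|\le q$ and $\sum a_l\bx_l=0$, then $\sum a_l\Phi(\bx_l)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both linear relations are preserved by affine maps. By induction on $i$, it suffices to pass each of them from $z_i$ to $\tau(z_i)$.

(a) Write $z_i(\bx_l)=j+2qk_l+t_l$ with $j,k_l\in\Z$ and $t_l\in[0,1)$. Then $z_i(\bar\bx)=j+2\sum k_l+\bar t$, where $\bar t\in[0,1)$ is the mean of the $t_l$. This gives the claim about integer parts. For $k\in\Z$ and $t\in[0,1)$, the value $\tau(j+2k+t)$ is $t$ if $j$ is even and $1-t$ if $j$ is odd. Hence the relation passes to $\tau(z_i)$.

(b) Write $z_i(\bx_l)=j/q+2k_l+t_l$ with $j,k_l\in\Z$ and $t_l\in[0,1/q)$. Then $\sum a_lt_l=-2\sum a_lk_l$ is an integer of absolute value less than $1$, so it is $0$. Since $\tau$ is affine on $[j/q,(j+1)/q]$, we get $\sum a_l\tau(z_i(\bx_l))=0$.
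\end{proof}

The second lemma removes $d-1$ curved neurons by restricting to a level set.

\begin{lemma}\label{lem:freeze}
Let $\phi$ be a network on $Q$ with $N$ triangular neurons and $d$ curved neurons, the last of which has activation function $\rho$. There are triangular networks $(\Psi,h):\R^d\to\R^{d-1}\times\R$ and $\Phi:\R^{d+1}\to\R$, with at most $N$ neurons each, such that $E:=\{\bx\in Q:\Psi(\bx)=0\}$ contains a continuum of diameter at least $1$ and
\begin{equation}\label{frozen}
\phi(\bx)=\Phi\big(\bx,\rho(h(\bx))\big)\quad\text{for all }\bx\in E.
\end{equation}
If $\phi$ has only $d-1$ curved neurons, the same holds with $\phi=h$ on $E$ in place of \eqref{frozen}.
\end{lemma}

\begin{proof}
Let $g:Q\to\R^{d-1}$ list the preactivations of the first $d-1$ curved neurons. Take an open cover of $\R^{d-1}$ with mesh at most $1/n$ and multiplicity at most $d$. The components of the preimages of its members form a relatively open cover of $Q$ with multiplicity at most $d$. By Lebesgue's theorem, applied to a finite subcover, one component meets two opposite faces. Its closure is a continuum of diameter at least $1$ on which $g$ varies by at most $1/n$. A Hausdorff limit gives a continuum of diameter at least $1$ on which $g$ equals a constant vector $\mathbf c$.

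Replace the outputs of these $d-1$ neurons by the constants that they take on $g^{-1}(\mathbf c)$. Let $\Psi+\mathbf c$ list their preactivations in the modified network. By induction along the sequence of neurons, $\Psi(\bx)=0$ if and only if $g(\bx)=\mathbf c$, and then all neurons have the same values in the two networks.

If no curved neuron remains, let $h$ be the output. Otherwise, let $h$ be the preactivation of the remaining curved neuron. Replace the output of that neuron by a new input variable, and let $\Phi$ be the resulting network.
\end{proof}

The third lemma contains all that we need about regularity.

\begin{lemma}\label{lem:regular}
Let $\rho$ be regular. There are an even integer $r\ge4$ and a finite partition of $\R$ into points and open intervals such that each of the open intervals $I$ satisfies one of the following.
\begin{enumerate}
\item[(a)] On $I$, the function $\rho$ equals $\tau$ or a polynomial of degree less than $r$.
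\item[(b)] On $I$, the function $\rho$ is analytic and $\rho''\rho^{(r)}\rho^{(r+1)}$ has no zeros. Moreover, let $c>0$ and $\theta_n>0$, and let $W_n\subset I$ be compact intervals with $|W_n|\le\theta_n$ and $\dist(W_n,\R\setminus I)\ge c\theta_n$. Put
\[
\mu_n:=\min_{W_n}|\rho^{(r+1)}/\rho^{(r)}|,\qquad \nu_n:=\min_{W_n}|\rho''|.
\]
Then $\max_{W_n}|\rho^{(r+1)}/\rho^{(r)}|=\mathcal O(\mu_n)$. If $\theta_n\mu_n\to0$, then also
\begin{equation}\label{parabola}
\max_{W_n}|\rho''|=\mathcal O(\nu_n),\qquad
\theta_n^{r-2}\max_{W_n}|\rho^{(r)}|=o(\nu_n).
\end{equation}
\end{enumerate}
One can take $r=4$ for the EUAF and for the other functions listed after \eqref{tail}.
\end{lemma}

\begin{proof}
On the nonpolynomial analytic pieces, $\rho''$ has finitely many zeros. Choose an even $r\ge4$ that exceeds the degree of each polynomial piece and exceeds $v+2$ for the order $v$ of each such zero. In the listed examples these zeros are absent or simple, so $r=4$ works.

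From the unbounded nonpolynomial analytic pieces, cut off open half-lines not containing $t_0:=0$ on which \eqref{tail} holds for $2\le j\le r$. Divide what remains of the nonpolynomial analytic pieces into points and bounded open intervals. Do this so that the closure of each interval contains no zero of $\rho''\rho^{(r)}\rho^{(r+1)}$, except possibly one endpoint $t_0$. In both cases $D_n:=\dist(W_n,t_0)\ge c\theta_n$, so $|t-t_0|\asymp D_n$ on $W_n$.

On a half-line, $|\rho^{(j+1)}/\rho^{(j)}|\asymp D_n^\kappa\asymp\mu_n$ on $W_n$ for $2\le j\le r$. Hence $\log|\rho''|$ varies by $\mathcal O(\theta_n\mu_n)$ on $W_n$, and $|\rho^{(r)}|=\mathcal O(\mu_n^{r-2}|\rho''|)$ there. This gives (b).

On a bounded interval, $|\rho^{(j)}|\asymp D_n^{v_j}$ on $W_n$ for $j\in\{2,r,r+1\}$, where $v_j\ge0$ is the order of vanishing at $t_0$. This gives both $\mathcal O$-estimates. Since $\mu_n\asymp D_n^{v_{r+1}-v_r}$ and $c\theta_n\le D_n\le|I|$, the condition $\theta_n\mu_n\to0$ forces $\theta_n\to0$. Therefore $\theta_n^{r-2}\max_{W_n}|\rho^{(r)}|/\nu_n=\mathcal O(\theta_n^{r-2-v_2})\to0$.
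\end{proof}

\section{Main results}\label{sec:main}

We begin with the construction. It uses shifted grids, an idea from Kolmogorov's work \cite{K57}, and stores function values by means of Kronecker's theorem, as in \cite{Y21,SYZ22}.

\begin{theorem}\label{thm:upper}
Let $\rho\in C(\R)$ be analytic and nonpolynomial on an open interval $I$. For every $f\in C(Q)$ and $\epsilon>0$, there is a network $\phi$ with $\|f-\phi\|_\infty<\epsilon$ that has $4d^2+7d+1$ triangular neurons and $d+1$ neurons with activation function $\rho$.

For $\rho=\sigma$, one can take $\phi$ to be a composition of EUAF networks and affine maps with at most $31$ nonzero parameters in total. The pattern of evaluations depends only on $d$.
\end{theorem}

\begin{proof}
Choose $M\in\N$ so that $f$ changes by less than $\epsilon/2$ when each coordinate changes by at most $3/M$. Put $B:=M+3$ and $c(\bk):=\sum_{j=1}^dB^{d-j}k_j$. Then $c$ is a bijection from $\{0,\dots,B-1\}^d$ to $\{0,\dots,B^d-1\}$. For $\bk$ in the former set, let $\bx^{\bk}:=(\min\{k_j/M,1\})_{j=1}^d$.

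First we store the values $f(\bx^\bk)$. Choose $\alpha\in I$ with $\rho(\alpha)\ne0$, and $\beta_0>0$ with $\alpha\pm\beta_0B^d\in I$. For a nonzero integer vector $(m_l)_{0\le l<B^d}$, the function $\beta\mapsto\sum_lm_l\rho(\alpha+\beta l)$ is analytic on $(-\beta_0,\beta_0)$. It is not identically zero. This is clear if only $m_0$ is nonzero. Otherwise its $j$th derivative at $0$, which is $\rho^{(j)}(\alpha)\sum_lm_ll^j$, is nonzero for infinitely many $j$.

By avoiding countably many zeros, we can thus choose $\beta$ so that the numbers $\rho(\alpha+\beta l)$ are linearly independent over $\mathbb Q$. Kronecker's theorem gives $w\in\R$ such that
\[
G(t):=\|f\|_\infty\big(2\tau(w\rho(\alpha+\beta t))-1\big)
\]
satisfies $|G(c(\bk))-f(\bx^\bk)|<\epsilon/2$ for all $\bk$. Let $\ell$ be a Lipschitz constant of $G$ on $[0,B^d-1]$.

Next we locate the input on $d+1$ grids. Put $\zeta:=1/(d+1)$ and
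\[
S(y):=\tau\Big(\frac32+\tau(y)+\frac{\tau(y+\zeta)-\tau(y)}{2\zeta}\Big)\in[0,1].
\]
Suppose that $t:=y-\lfloor y\rfloor\le1-\zeta$. The outer argument is then $2+t$ or $2-t$, according as $\lfloor y\rfloor$ is even or odd, so $S(y)=t$. For $0\le i\le d$ and $1\le j\le d$, define
\[
y_{ij}:=Mx_j+1+i\zeta,\qquad q_{ij}:=y_{ij}-S(y_{ij})\in[Mx_j,Mx_j+2].
\]
For each $j$, at most one $i$ puts the fractional part of $y_{ij}$ in $(1-\zeta,1)$. Hence, for each $\bx\in Q$, at least one of the $d+1$ vectors $\mathbf q_i:=(q_{ij})_{j=1}^d$ has integer entries. With $K:=\ell B^d$, set
\begin{equation}\label{construction}
\phi(\bx):=\max_{0\le i\le d}\Big(G(c(\mathbf q_i))-K\sum_{j=1}^d\tau(2q_{ij})\Big).
\end{equation}

Let $\bk_i$ be obtained by rounding each entry of $\mathbf q_i$ to a nearest integer. By the choice of $M$ and $G$, we have $|G(c(\bk_i))-f(\bx)|<\epsilon$. Since $|q_{ij}-k_{ij}|\le\tau(2q_{ij})$, the $i$th term in \eqref{construction} is at most $G(c(\bk_i))$. Equality holds when $\mathbf q_i$ has integer entries. Therefore $|\phi(\bx)-f(\bx)|<\epsilon$.

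It remains to count. For $|u|+|v|\le R$,
\[
\max\{u,v\}=R\,\tau\Big(\frac12+\frac{u+v}{2R}\Big)+\frac R2\,\tau\Big(2+\frac{u-v}R\Big)-\frac R2,
\]
and one large $R$ serves for all $d$ binary maxima. Thus \eqref{construction} uses $4d(d+1)+(d+1)+2d$ triangular neurons and $d+1$ copies of $\rho$.

For $\rho=\sigma$, take $I=(-\infty,0)$ and $w\le0$, which is possible since $\tau$ is even. Every argument of $\tau$ above is then nonnegative, so $\tau$ may be replaced by $\sigma$. The function $\phi$ is obtained by repeatedly evaluating the following eight maps, with $c$ computed by Horner's rule.
\[
\begin{array}{l|c@{\qquad\quad}l|c}
\text{map}&\text{parameters}&\text{map}&\text{parameters}\\ \hline
x\mapsto Mx+1&2&(u,v)\mapsto u+v&2\\
y\mapsto y+\zeta&2&(u,v)\mapsto Bu+v&2\\
y\mapsto-S(y)&7&t\mapsto G(t)&5\\
q\mapsto-K\sigma(2q)&2&(u,v)\mapsto\max\{u,v\}&9
\end{array}
\]
The total is $31$.
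\end{proof}

Since $\sigma(t)=t$ on $[0,1]$, rescaled signals can be carried through a layer by triangular neurons. So \eqref{construction} is also a standard layered EUAF network with $d+1$ curved neurons. There is no conflict with the width bound in \cite[Theorem 3.3]{MMY24}, because the width of this unrolled network does not bound the number of shared parameters from below.

\begin{remark}\label{rem:wild}
If the curved activation function may depend on $f$ and $\epsilon$, then $d$ curved neurons suffice. Apply the grid construction only to $x_1,\dots,x_{d-1}$, with $\zeta=1/d$ and $0\le i\le d-1$. Choose a continuous piecewise linear $G$ with
\[
|G(2c(\bk)+t)-f(\bx^\bk,t)|<\epsilon/2\quad\text{for all }\bk\text{ and }t\in[0,1].
\]
Use $G(2c(\mathbf q_i)+x_d)$ in \eqref{construction}, with $K=2\ell B^d$. The error estimate is unchanged.
\end{remark}

We turn to lower bounds. The first shows that Remark~\ref{rem:wild} is sharp.

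\begin{theorem}\label{thm:square}
Let $f(\bx)=\|\bx\|^2$. Let $\phi$ have $N$ triangular neurons and at most $d-1$ curved neurons, with arbitrary continuous activation functions. Then $\|f-\phi\|_\infty\ge16^{-N}/8$.
\end{theorem}

\begin{proof}
Add unused curved neurons if necessary, and take $(\Psi,h)$ and $E$ from Lemma~\ref{lem:freeze}. On a continuum of diameter at least $1$, the distance from a suitable point takes every value in $[0,1]$. Hence $E$ contains $4^N+1$ points at mutual distances at least $4^{-N}$. Two of them, $\bu$ and $\bv$, have the same value of $\chi_2$ for $(\Psi,h)$. By Lemma~\ref{lem:linear}(a), their midpoint $\bp$ lies in $E$ and $\phi(\bu)+\phi(\bv)=2\phi(\bp)$. Therefore
\[
4\|f-\phi\|_\infty\ge f(\bu)+f(\bv)-2f(\bp)=\tfrac12\|\bu-\bv\|^2\ge\tfrac12\,16^{-N}.\qedhere
\]
\end{proof}

For a regular activation function, one more curved neuron is needed.

\begin{theorem}\label{thm:main}
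Let $\rho$ be regular, let $r$ be as in Lemma~\ref{lem:regular}, and let $f(\bx)=\|\bx\|^r$. For every $N$ there is $\epsilon_0>0$ such that $\|f-\phi\|_\infty\ge\epsilon_0$ for every network $\phi$ with at most $N$ triangular neurons and at most $d$ curved neurons, each with activation function $\rho$. This remains true if the first $d-1$ curved neurons have arbitrary continuous activation functions.

In particular, EUAF networks of fixed size with at most $d$ curved neurons cannot approximate $\|\bx\|^4$ to arbitrary accuracy.
\end{theorem}

\begin{proof}
Suppose that such networks $\phi_n$ satisfy $\epsilon_n:=\|f-\phi_n\|_\infty\to0$. After appending unused neurons, apply Lemma~\ref{lem:freeze} to get $\Psi_n,h_n,\Phi_n$ and $E_n$. We may assume that $(\Psi_n,h_n)$ has exactly $N$ neurons. The maps $\chi_q$ below refer to this network.

\medskip\noindent\emph{Step 1. A large class of inputs.}
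We claim that, along a subsequence, there are $\delta\in(0,1]$, a member $I$ of the partition in Lemma~\ref{lem:regular}, and nonempty $F_\sigma$ sets $C_n\subseteq E_n$ such that:
\begin{enumerate}
\item[(i)] $\chi_3$ is constant on $C_n$, and $h_n(C_n)\subseteq I$;
\item[(ii)] $|h_n(C_n)|\ge\delta\theta_n$, where $\theta_n:=\diam h_n(C_n)$;
\item[(iii)] for each $K\in\N$ there is $s_K>0$ such that, for all large $n$, the set $C_n$ contains $K$ points at mutual distances at least $s_K$.
\end{enumerate}

Let the \emph{type} of $\bx\in E_n$ consist of $\chi_3(\bx)$ and the member of the partition containing $h_n(\bx)$. There are $T$ possible types, with $T$ independent of $n$. Consider families of continua $Z_n\subseteq E_n$, indexed by an infinite set of $n$, with $s:=\inf_n\diam Z_n>0$. They exist by Lemma~\ref{lem:freeze}. Choose a family in which the total number of types that occur is least.

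The points of one type in $Z_n$ form an $F_\sigma$ set, so their image under $h_n$ is measurable. Since $h_n(Z_n)$ is an interval, one nonempty class $C_n$ satisfies (ii) with $\delta=1/T$. Pass to a subsequence on which its type is constant and $\overline{C_n}$ converges to a compact set $C$. Then (i) holds, and (iii) follows if $C$ is infinite.

Suppose instead that $C$ has $J<\infty$ points. On $Z_n$, the distance from a suitable point takes all values in $[0,s]$. Hence $J$ balls of radius $s/(4J)$ cannot cover $Z_n$, and some point of $Z_n$ is at distance at least $s/(4J)$ from $C$. The closed ball of radius $s/(8J)$ about this point contains a subcontinuum of $Z_n$ of diameter at least $s/(8J)$. For large $n$, this subcontinuum misses $C_n$. We obtain a family with fewer types, a contradiction.

\medskip\noindent\emph{Step 2. Finite differences.}
If $\rho=\tau$ on $I$, replace $\Phi_n(\bx,t)$ by $\Phi_n(\bx,\tau(t))$ and $\rho$ by the identity. This preserves \eqref{frozen} wherever $h_n(\bx)\in I$. In all cases $\Phi_n$ has at most $N+1$ neurons.

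Put $R:=2^{r+1}+8$. The \emph{color} of a point of $\R^{d+1}$ is its value of $\omega_R$ for $\Phi_n$. We number the colors from $1$ to $(2R)^{N+1}$. Let $V$ be given by van der Waerden's theorem for this many colors and $r+1$ terms. A \emph{label} is a triple $\lambda=(i,k,\gamma)$, where $\gamma$ is a color and $i\ge0$, $k\ge1$ are integers with $i+rk\le V$. The number $\Lambda$ of labels depends only on $N$ and $r$.

Fix an integer $L>\Lambda$ and put $q:=VL$. From now on, $n$ is sufficiently large in terms of $L$, and we write $h$ for $h_n$. By (iii) with $K=(6q)^N+1$, there are $\bv_0,\bv_q\in C_n$ with the same value of $\chi_{3q}$ and $\|\bv_q-\bv_0\|\ge s_K$. Put
\[
\xi:=\frac{\bv_q-\bv_0}q,\qquad \Delta:=\frac{h(\bv_q)-h(\bv_0)}q,\qquad
\bv_j:=\bv_0+j\xi\quad(0\le j\le q).
\]
Apply Lemma~\ref{lem:linear}(a) to $q-j$ copies of $\bv_0$ and $j$ copies of $\bv_q$. It gives $\bv_j\in E_n$ and $h(\bv_j)=h(\bv_0)+j\Delta$. It also gives $\chi_3(\bv_j)=\chi_3(\bv_0)$, because the integer parts at the endpoints differ by multiples of $6q$.

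We can therefore apply Lemma~\ref{lem:linear}(a) to $\bu,\bw,\bv_j$ for any $\bu,\bw\in C_n$. Their mean $\bp$ lies in $E_n$, and
\[
h(\bp)=\tfrac13\big(h(\bu)+h(\bw)+h(\bv_0)+j\Delta\big)\in I.
\]
Define $P(\bu,\bw,j):=(\bp,\rho(h(\bp)))\in\R^{d+1}$. By \eqref{frozen},
\begin{equation}\label{close}
\big|\Phi_n(P(\bu,\bw,j))-f\big(\tfrac13(\bu+\bw+\bv_j)\big)\big|\le\epsilon_n.
\end{equation}

For $1\le m\le L$, say that $\lambda=(i,k,\gamma)$ \emph{fits} $(\bu,\bw,m)$ if the points $P(\bu,\bw,(i+lk)m)$, $0\le l\le r$, all have color $\gamma$. By the choice of $V$, every triple $(\bu,\bw,m)$ has a label that fits it.

For a formal integer combination $\Gamma=\sum a_l[P_l]$ of points of $\R^{d+1}$, write $X(\Gamma):=\sum a_lP_l$ and $\Phi_n(\Gamma):=\sum a_l\Phi_n(P_l)$. Consider
\[
\Gamma_\lambda(\bu,\bw,m):=\sum_{l=0}^r(-1)^{r-l}\binom rl\big[P(\bu,\bw,(i+lk)m)\big].
\]
Its coefficients sum to $0$, and their absolute values sum to $2^r$. An $r$th difference annihilates affine functions, so
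\[
X(\Gamma_\lambda(\bu,\bw,m))=\big(\mathbf 0,\ e_\lambda(h(\bu),h(\bw),m)\big).
\]
Here $e_\lambda(a,b,m)$ is the $r$th forward difference of $\rho$, with step $km\Delta/3$, at $(a+b+h(\bv_{im}))/3$.

On the other hand, $t\mapsto f(\bx+t\xi)$ is a polynomial of degree $r$ whose leading coefficient $\|\xi\|^r$ does not depend on $\bx$. Thus \eqref{close} gives
\begin{equation}\label{signal}
|\Phi_n(\Gamma_\lambda(\bu,\bw,m))-c_\lambda m^r|\le2^r\epsilon_n,
\qquad c_\lambda:=r!\Big(\frac{k\|\xi\|}3\Big)^r .
\end{equation}
We have $c_\lambda\ge c_*:=r!(s_K/(3q))^r$, and $c_*>0$ does not depend on $n$. For large $n$, this implies:
\begin{equation}\label{distinct}
\begin{gathered}
\text{if $\lambda$ fits $(\bu,\bw,m)$ and $(\bu',\bw,m')$ with $m\ne m'$,}\\
\text{then }e_\lambda(h(\bu),h(\bw),m)\ne e_\lambda(h(\bu'),h(\bw),m').
\end{gathered}
\end{equation}
Indeed, in case of equality, Lemma~\ref{lem:linear}(b) applies to the difference of the two combinations. Then \eqref{signal} gives $c_*\le2^{r+1}\epsilon_n$, which fails for large $n$.

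Since $L>\Lambda$, for fixed $\bu,\bw$ some label fits for two values of $m$. By \eqref{distinct}, the functions $e_\lambda$ cannot all vanish identically. Hence $\Delta\ne0$, $\theta_n>0$, and $I$ is an open interval satisfying Lemma~\ref{lem:regular}(b).

\medskip\noindent\emph{Step 3. The relevant part of $\rho$ is nearly a parabola.}
Let $\alpha_n$ and $\beta_n$ be the infimum and supremum of $h(C_n)$. Set
\[
J_n:=\Big[\alpha_n+\frac{\delta\theta_n}4,\ \beta_n-\frac{\delta\theta_n}4\Big],\qquad
W_n:=\Big[\alpha_n+\frac{\delta\theta_n}{12},\ \beta_n-\frac{\delta\theta_n}{12}\Big],
\]
and $C_n':=C_n\cap h^{-1}(J_n)$. By (ii),
\begin{equation}\label{dense}
|h(C_n')|\ge\delta\theta_n/2.
\end{equation}
The mean of a point of $J_n$ and two points of $[\alpha_n,\beta_n]$ lies in $W_n$. Lemma~\ref{lem:regular}(b) applies to $W_n$ and defines $\mu_n$ and $\nu_n$. None of these objects depends on $L$. We claim that $\theta_n\mu_n\to0$.

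Fix $\bw\in C_n$, put $b:=h(\bw)$, and let
\[
A_{\lambda,m}:=\{h(\bu):\bu\in C_n',\ \lambda\text{ fits }(\bu,\bw,m)\}.
\]
Color classes are $F_\sigma$ and $P$ is continuous. So $A_{\lambda,m}$ is a continuous image of a countable union of compact sets, and is measurable. For each $m$, these sets cover $h(C_n')$. For $a\in J_n$,
\begin{equation}\label{integral}
e_\lambda(a,b,m)=\Big(\frac{km\Delta}3\Big)^r\int_{[0,1]^r}
\rho^{(r)}\Big(\frac{a+b+h(\bv_{im})+km\Delta\sum_lt_l}3\Big)\,d\mathbf t,
\end{equation}
and all arguments of $\rho^{(r)}$ lie in $W_n$.

Both $\rho^{(r)}$ and $\rho^{(r+1)}$ have constant sign on $W_n$. Hence the sign of \eqref{integral} does not depend on $a$ or $m$, and $a\mapsto\log|e_\lambda(a,b,m)|$ is monotone with derivative at least $\mu_n/3$ in absolute value. It maps $A_{\lambda,m}$ to a set of measure at least $\mu_n|A_{\lambda,m}|/3$.

For fixed $\lambda$, these $L$ images are pairwise disjoint by \eqref{distinct}. By \eqref{integral} and Lemma~\ref{lem:regular}(b), they lie in one interval of length at most $r\log L+K_1\theta_n\mu_n$, where $K_1$ is independent of $n$ and $L$. Summing over $\lambda$ and using \eqref{dense}, we obtain
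\[
\tfrac16L\delta\,\theta_n\mu_n\le\Lambda\,(r\log L+K_1\theta_n\mu_n).
\]
For every sufficiently large $L$, it follows that
\[
\limsup_{n\to\infty}\theta_n\mu_n\le\frac{\Lambda r\log L}{L\delta/6-\Lambda K_1}.
\]
Letting $L\to\infty$ proves the claim. Consequently \eqref{parabola} holds.

\medskip\noindent\emph{Step 4. The contradiction.}
We now add a mixed second difference to $\Gamma_\lambda$. It changes the value of $\Phi_n$ only slightly, but moves the last coordinate of $X$ on a scale much larger than $e_\lambda$.

Again fix $L>\Lambda$, with the notation of Step 2. Let $\ell$ be a Lipschitz constant of $f$ on $Q$. Partition $Q$ into $H$ sets of diameter at most $\eta:=c_*/(2\ell)$, with $H$ independent of $n$. By (ii), we can choose successively $H\Lambda+1$ points of $C_n$ whose values of $h$ are pairwise at least $\delta\theta_n/(3H\Lambda)$ apart. Some $\Lambda+1$ of them lie in one part. Thus there are $\bw_0,\dots,\bw_\Lambda\in C_n$ with
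\begin{equation}\label{pair}
\|\bw_j-\bw_{j'}\|\le\eta,\qquad
|h(\bw_j)-h(\bw_{j'})|\ge\frac{\delta\theta_n}{3H\Lambda}\qquad(j\ne j').
\end{equation}

For $\pi=(\lambda,j,j')$ with $j<j'$, let $U_{\pi,m}$ be the $F_\sigma$ set of all $\bu\in C_n'$ such that $\lambda$ fits both $(\bu,\bw_j,m)$ and $(\bu,\bw_{j'},m)$. There are at most $\Lambda^3$ triples $\pi$. For each $m$, the sets $U_{\pi,m}$ cover $C_n'$ by the pigeonhole principle.

Fix $\pi$, and write $\lambda=(i,k,\gamma)$, $\bw=\bw_j$, $\bw'=\bw_{j'}$, $b=h(\bw)$ and $b'=h(\bw')$. For each $m$ with $U_{\pi,m}\ne\emptyset$, choose $\bu_m\in U_{\pi,m}$ and put $a_m:=h(\bu_m)$. For $\bu\in U_{\pi,m}$, define
\begin{align*}
\Gamma(\bu,m):=\Gamma_\lambda(\bu_m,\bw,m)
&+[P(\bu,\bw,im)]-[P(\bu,\bw',im)]\\
&-[P(\bu_m,\bw,im)]+[P(\bu_m,\bw',im)].
\end{align*}
All points here have color $\gamma$. The coefficients sum to $0$, and their absolute values sum to at most $2^r+4=R/2$. By \eqref{close}, \eqref{signal} and \eqref{pair},
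\begin{equation}\label{signal2}
|\Phi_n(\Gamma(\bu,m))-c_\lambda m^r|\le\frac{R\epsilon_n}2+\frac{2\ell\eta}3<\frac{c_*}2
\end{equation}
for large $n$. Moreover $X(\Gamma(\bu,m))=(\mathbf 0,F_m(h(\bu)))$, where, for $a\in J_n$,
\[
F_m(a):=e_\lambda(a_m,b,m)+\frac19\int_{a_m}^a\int_{b'}^b
\rho''\Big(\frac{t+t'+h(\bv_{im})}3\Big)\,dt'\,dt .
\]

The sets $F_m(h(U_{\pi,m}))$ are pairwise disjoint as $m$ varies. Otherwise Lemma~\ref{lem:linear}(b) would give $\Phi_n(\Gamma(\bu,m))=\Phi_n(\Gamma(\bu',m'))$ for some $m\ne m'$, contrary to \eqref{signal2}. Each $F_m$ is monotone, with
\begin{equation}\label{expand}
|F_m'|\ge\tfrac19\nu_n|b-b'|\quad\text{on }J_n.
\end{equation}
Since $|km\Delta|\le\theta_n$, it follows from \eqref{integral}, \eqref{parabola} and \eqref{pair} that
\[
|e_\lambda(a_m,b,m)|\le\theta_n^r\max_{W_n}|\rho^{(r)}|
=o(\theta_n^2\nu_n)=o(\theta_n\nu_n|b-b'|).
\]
We bound the double integral by the first estimate in \eqref{parabola}. For $n$ large in terms of $L$, this yields
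\begin{equation}\label{range}
|F_m|\le K_2\theta_n\nu_n|b-b'|\quad\text{on }J_n,
\end{equation}
where $K_2$ is independent of $n$ and $L$.

Disjointness, \eqref{expand} and \eqref{range} give $\sum_{m=1}^L|h(U_{\pi,m})|\le18K_2\theta_n$. Summing over $\pi$ and using \eqref{dense}, we conclude that
\[
L\delta/2\le18K_2\Lambda^3 .
\]
The constants $\delta$, $K_2$ and $\Lambda$ do not depend on $L$, so this is false for large $L$.
\end{proof}

Theorem~\ref{thm:main} also covers sine neurons, with $r=4$. Indeed, $\sin z=\rho(\tau(z/\pi-1/2))$, where $\rho$ is the regular function that equals $\cos(\pi t)$ on $[0,1]$ and is constant on each remaining half-line.

\begin{example}
Say that $f$ \emph{needs $k$ curved neurons} if $k$ is the least number with which EUAF networks of some fixed size approximate $f$ to arbitrary accuracy. Every value $k\in\{0,\dots,d+1\}$ occurs, and no other does. Affine functions need none. For $1\le k\le d$, the function $x_1^2+\dots+x_k^2$ needs exactly $k$. The lower bound is Theorem~\ref{thm:square} on a $k$-dimensional face. The upper bound follows from the uniform limit
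\[
x^2=\lim_{\eta\to0}\frac{2\big(\sigma(-1+\eta x)-\sigma(-1)-\eta\sigma'(-1)x\big)}{\eta^2\sigma''(-1)},
\qquad x\in[0,1].
\]
By Theorems~\ref{thm:upper} and~\ref{thm:main}, $\|\bx\|^4$ needs exactly $d+1$, and no function needs more.

The value $d+1$ is also the typical one. Let $\mathcal F_N$ be the closure in $C(Q)$ of the networks with at most $N$ triangular neurons and at most $d$ curved EUAF neurons. ReLU networks are dense in $C(Q)$. So if $\mathcal F_N$ had an interior point, it would contain $g+t\|\bx\|^4$ for some ReLU network $g$ and some $t>0$. Subtracting $g$ and dividing by $t$ would put $\|\bx\|^4$ in some $\mathcal F_{N'}$, contrary to Theorem~\ref{thm:main}. Thus the functions that need at most $d$ curved neurons form a meager set.
\end{example}

In the repeated-evaluation model of \cite{MMY24}, the number of nonzero parameters can therefore be bounded independently of the dimension. The least number of evaluations of curved neurons is exactly $d+1$, with or without sharing of parameters.

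\end{document}
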